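# Belief Propagation from Random Initial Values for Parity Tree Codes: Failure and Partial Decoding in the Easy Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) is commonly expected to reach, from random initial values, the performance that state evolution predicts from an infinitesimal overlap. We prove that this is false for error correcting codes built on parity trees with non-monotonic hidden units. We assume Gaussian inputs, a known noisy binary channel, and parallel BP without inertia, in which a block is frozen when its variance falls below a small tolerance. For optimally tuned codes on weakly asymmetric channels, BP from random values of order one fails for $N/\ln^2N$ iterations, at rates that can be an arbitrarily large factor below the predicted threshold. For sufficiently narrow hidden units, in a wide range of rates inside the easy phase, the outcome is decided by the initial variance $q_0$, taken at least polynomially small. With probability tending to one, no block of the message is decoded if $Nq_0\to\infty$, and all blocks are decoded if $Nq_0\to0$. At the critical scale, every subset of the blocks is the decoded set with probability bounded away from zero. The performance of BP is then not self-averaging.

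**Keywords:** belief propagation, error correcting code, parity machine, state evolution, random initialization, mirror symmetry

## 1. Introduction

A code that reaches the Shannon bound [1] is useful only if it can be decoded in reasonable time. Since the work of Sourlas [2], statistical mechanics has supplied both candidate codes and methods to analyze their decoders. One family of candidates uses perceptrons with a mirror symmetric transfer function. They were proposed for lossy compression by Hosaka, Kabashima and Nishimori [3], and their tree-like versions were studied as error correcting codes by Cousseau, Mimura and Okada [4].

Mimura, Cousseau and Okada [5] derived BP decoders for these codes and restarted them many times on the same received word. The parity tree with several hidden units was never decoded. For a committee tree with three hidden units, some runs recovered the message, some recovered two of its three blocks, and some recovered nothing. The histogram of overlaps between runs had seven peaks. The authors suspected the mirror symmetry and attractors selected by the initial values, and left the dynamics as an open problem.

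The standard theory does not predict such behavior. On dense graphs BP takes the form of approximate message passing [6], and any fixed number of iterations is described by the deterministic state evolution [7, 8, 9]. Under mirror symmetry, zero overlap is a fixed point. The usual practice is to start state evolution from an infinitesimal overlap on the Nishimori line, and to call the problem *easy* if it then reaches the optimal solution [10, 11].

A random start needs of order $\ln N$ iterations to develop an overlap, so this practice requires a separate justification. Li, Fan and Wei [13], building on [12], gave one for $\mathbb Z_2$ synchronization with a rescaled denoiser. Chen, Shen and Xu [14] proved that a randomly initialized Bayes-optimal iteration attains the predicted thresholds in phase retrieval. On the negative side, Sarao Mannelli et al. [15] argued by physics methods that Langevin dynamics can be trapped in the easy phase, in contrast with message passing. Instabilities of the Nishimori line are known for matrices of nonzero mean [16].

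In this paper we prove that BP itself can be trapped deep in the easy phase, with a centered Gaussian matrix and the correct channel and prior. We also prove that partial decoding survives the limit $N\to\infty$, and we identify initial values from which the same algorithm succeeds.

Section 2 defines the network and Section 3 the code. Section 4 recalls the decoder and its state evolution. Section 5 states the results and Section 6 discusses them. The proofs are in the appendices.

## 2. Structure of the parity tree

The coupling vector consists of $K$ blocks $s_l\in\{-1,1\}^n$, where $n=N/K$. The inputs of block $l$ are the rows of an $M\times n$ matrix $A_l$. All entries are independent $\mathcal N(0,1/n)$, whereas [5] uses binary inputs. The outputs are

$$
y_0^\nu=\prod_{l=1}^K f_k(z_l^\nu),\qquad z_l=A_ls_l,\qquad 
f_k(x)=\begin{cases}1,&|x|\le k,\\-1,&|x|>k.\end{cases}
$$

Since $f_k$ is even, each block can be recovered only up to its sign.

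Throughout, $\xi$ is a standard normal variable and $\phi$ is its density. We put $b=\mathbb E f_k(\xi)$ and assume $0<k\le1$ and $b\ne0$. For vectors of either length $n$ or $M$, we write $\langle x,x'\rangle=x\cdot x'/n$ and $\|x\|^2=\langle x,x\rangle$.

## 3. Framework

The message $s$ is uniform. The channel flips $\pm1$ with probability $p_\pm$, so that

$$
P(y|y_0)=\tfrac12[1+y(\Delta+\theta y_0)],\qquad \theta=1-p_+-p_-,\quad \Delta=p_--p_+ .
$$

We assume $p_+,p_-,\theta\ge p_0$ for a fixed $p_0>0$. The rate is $R=N/M$, and $\alpha=M/n=K/R$. The limit $N\to\infty$ is taken with $K$, $k$, $R$ and the channel fixed. Define

$$
R_0=\frac{K[4\theta k\phi(k)b^{K-1}]^2}{1-(\Delta+\theta b^K)^2},\qquad a=\frac{R_0}{R}.\tag{1}
$$

The uninformative fixed point of BP is unstable when $a>1$ (compare [11]).

The threshold $k$ is *optimally tuned* if $b^K$ is the mean of the capacity achieving input. This mean tends to zero with $\Delta$, and it is nonzero if $\Delta\ne0$. Indeed, the uniform input is optimal only if the secant slope of the binary entropy between $p_-$ and $1-p_+$ equals its derivative at the midpoint. The third derivative of the entropy is strictly decreasing and odd about $1/2$, so this forces $\Delta=0$.

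The constants $c,C>0$, and those implicit in $\asymp$, depend only on $p_0$ and on the quantities declared fixed at the start of the relevant theorem. Constants $C'$ may depend on all parameters other than $N$ and the time.

## 4. Belief-propagation-based decoder

Put $F(\omega,v)=\mathbb E f_k(\omega+\sqrt v\,\xi)$ and

$$
Z(y,\omega,v)=\frac12\Big[1+y\Big(\Delta+\theta\prod_l F(\omega_l,v_l)\Big)\Big],\qquad g_l=\partial_l\ln Z ,
$$

where $\partial_l=\partial/\partial\omega_l$. The decoder of [5] without the inertia term, in its usual message passing form [6, 11], is

$$
\begin{aligned}
v_l^t&=1-\|m_l^t\|^2,&\quad \omega_l^t&=A_lm_l^t-v_l^tg_l^{t-1},\\
g_l^t&=g_l(y,\omega^t,v^t),& d_l^t&=\langle\partial_lg_l(y,\omega^t,v^t),1\rangle,\\
h_l^{t+1}&=A_l^{\mathsf T}g_l^t-d_l^tm_l^t,& m_l^{t+1}&=\tanh h_l^{t+1}.
\end{aligned}\tag{2}
$$

Functions act coordinatewise, $g^{-1}=0$, and the estimate is $\operatorname{sgn}m^t$. The initial values are independent $\mathcal N(0,q_0)$, where

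$$
q_0\le 1/2,\qquad \ln(1/q_0)=O(\ln N).
$$

The equations are singular at $v_l=0$, so we fix a tolerance $\varepsilon>0$. When $v_l^t\le\varepsilon$ for the first time, block $l$ is *frozen*: $m_l$ and $\omega_l$ keep their values of time $t$, and $v_l$ is replaced by $\varepsilon$ in $Z$. The other blocks are *active*.

The *state* consists of $\mu_l=\langle s_l,m_l\rangle$ and $q_l=\|m_l\|^2=1-v_l$. Given a state, let $z_l,\xi_l$ be independent standard normals, let $y$ be the channel output for $z$, and put $\Omega_l=\mu_lz_l+(q_l-\mu_l^2)^{1/2}\xi_l$. State evolution maps an active block to

$$
\mu_l^+=\mathbb E\tanh(\hat\mu_l+\sqrt{\hat q_l}\,\xi),\qquad q_l^+=\mathbb E\tanh^2(\hat\mu_l+\sqrt{\hat q_l}\,\xi),\tag{3}
$$

where, with $g_l$ evaluated at $(y,\Omega)$,

$$
\hat\mu_l=\alpha\,\mathbb E[z_lg_l-\mu_l\partial_lg_l],\qquad \hat q_l=\alpha\,\mathbb E g_l^2 .
$$

The standard prediction is obtained on the Nishimori line $\mu=q$.

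**Proposition 1 (easy phase).** *If $a\ge C$, the recursion (3) without freezing converges to $\mu_l=q_l=1$ from every state with $\mu_l=q_l\in(0,1)$ for all $l$.*

## 5. Performance from random initial values

Let $T=\lfloor N/\ln^2N\rfloor$ and fix any $\vartheta>0$. None of the constants below depends on $\vartheta$.

- Block $l$ is *decoded with sign $\pm$* if it is frozen before time $\ln^2N$ and $\operatorname{sgn}m_l$ differs from $\pm s_l$ in at most $\sqrt\varepsilon\,n$ places.
- Block $l$ is *lost* if it is still active at time $T$ and $|\langle s_l,\operatorname{sgn}m_l^t\rangle|\le\vartheta$ for all $\ln^2N\le t\le T$.

The results hold for every fixed $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on the code and the channel. In particular, failure is never caused by freezing the lost block.

### 5.1 Nearly balanced hidden units

**Theorem 1.** *Fix $K\ge2$ and $q_0\in(0,1/2]$. If $1/2\le k\le1$ and*

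$$
C|b|^{3(K-1)}\le R\le c,
$$

*then all blocks are lost with probability tending to one.*

Here $R_0\asymp|b|^{2(K-1)}$, and Proposition 1 predicts perfect decoding for all $R\le cR_0$. Take $K=3$ and the optimally tuned $k$ on a weakly asymmetric channel. Then $k$ is close to the balanced value $0.674$, and $b$ is small and nonzero. BP therefore fails at rates that are an arbitrarily large factor below the predicted threshold.

### 5.2 Narrow hidden units

Our main result describes the dependence on the size of the initial values.

**Theorem 2.** *Fix $\kappa>0$. Suppose that $Kk\le\kappa$ and*

$$
Ck^4R_0\le R\le cR_0.\tag{4}
$$

*(i) If $Nq_0\to\infty$, all blocks are lost with probability tending to one.*

*Suppose in addition that $\kappa$ is below a constant depending only on $p_0$.*

*(ii) Let $Nq_0$ converge to a positive finite limit. Choose any set $S\subseteq\{1,\dots,K\}$ and any signs for its elements. With probability bounded away from zero, the blocks in $S$ are decoded with these signs and all other blocks are lost.*

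*(iii) If $Nq_0\to0$, all blocks are decoded with probability tending to one.*

*In (ii) and (iii), the decoded blocks are frozen after $O(\ln N)$ iterations.*

The range (4) lies in the easy phase, and the ratio of its endpoints diverges as $k\to0$. Part (i) includes every fixed initial variance, however small.

**Corollary 1.** *Under the assumptions of (ii), run BP twice on the same received word, from independent initial values, for a number of iterations between $\ln^2N$ and $T$. For every integer $|j|\le K$, the overlap of the two estimates is within $4\sqrt\varepsilon+\vartheta$ of $j/K$ with probability bounded away from zero.*

For $K=3$ these positions are $0,\pm1/3,\pm2/3,\pm1$, which are those of the seven peaks in [5].

### 5.3 Origin of the failure

While the messages are small and dominated by noise, both $q$ and $\mu$ are multiplied by $a$ at each step. They start from $q_0$ and about $\sqrt{q_0/N}$. Thus $Nq_0$ decides which of them becomes macroscopic first.

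If $q$ does, BP interprets the size of its messages as knowledge and lowers $v=1-q$. This sharpens $g$, which increases the noise and lowers $v$ again. For narrow units the process continues until $v\lesssim\max\{a^{-2},(k^2/a)^{2/3}\}$. A small overlap is then multiplied by at most $Cav$ per step, which is less than one in the range (4). A stability criterion of this form was proposed for Langevin dynamics in [15].

## 6. Conclusion and Discussion

State evolution on the Nishimori line does not determine the performance of randomly initialized BP. For parity tree codes, BP can settle in an overconfident state that carries no information, and it can do so in a random subset of the blocks. This establishes, for the codes treated here, the dependence on initial values suspected in [5]. The failure belongs to the algorithm: in the setting of Theorem 2(iii), a smaller start removes it.

Our constants are not optimized, and we do not claim to cover the parameter values or the committee trees simulated in [5]. Binary inputs, a nonzero inertia term, and times beyond $N/\ln^2N$ remain open.

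## Appendix A. Estimates on state evolution

### A.1 The conjugate parameters

For standard normals $z,z'$ with correlation $x$, and $f_k'=2(\delta_{-k}-\delta_k)$, put

$$
D(x)=\mathbb E f_k'(z)f_k'(z')=\frac{4}{\pi\sqrt{1-x^2}}\Big[e^{-k^2/(1+x)}-e^{-k^2/(1-x)}\Big].
$$

Since $1-e^{-u}\asymp u/(1+u)$, for $0\le x<1$ we have

$$
\alpha b^{2K-2}D(x)\asymp H(x):=\frac{a\,x}{\sqrt{1-x}\,(1-x+k^2)} .\tag{A1}
$$

Fix an active block $l$ and drop its index. Let $\tilde F$ be the product over the other blocks of $F(\Omega_{l'},\max(v_{l'},\varepsilon))$, and let $\tilde f$ be the product of their $f_k(z_{l'})$. Define

$$
J(x)=\mathbb E\frac{\tilde f\tilde F}{1-(\Delta+\theta\tilde Fx)^2},\qquad |x|\le1 .
$$

**Lemma A1.** *In every state, $\hat q\asymp\alpha D(q)\,\mathbb E\tilde F^2$, and $\hat\mu=\alpha\theta^2D(\mu)\bar J$ for some $\bar J\in[\min J,\max J]$.*

*Proof.* Since $p_0\le Z\le1$, we have $|g|\asymp|\tilde F|\,|\partial F(\Omega,v)|$ for both values of $y$. The two factors are independent and $\mathbb E(\partial F)^2=D(q)$. This gives the first claim.

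Gaussian integration by parts in $z$, followed by summation over $y$, gives

$$
\hat\mu=\alpha\theta^2\,\mathbb E\big[f_k'(z)\,\partial F(\Omega,v)\,J(F(\Omega,v))\big].\tag{A2}
$$

Let $\varphi$ be the density of $\mathcal N(0,q-\mu^2)$; the degenerate case follows by continuity. The expectation integrates $J(F(\omega,v))$ against

$$
2\phi(k)\,[\varphi(\omega+\mu k)-\varphi(\omega-\mu k)]\,\partial F(\omega,v)\,d\omega .
$$

For $\mu\ge0$, the bracket and $\partial F$ both have the sign of $-\omega$. So this is a positive measure, and its mass is $D(\mu)$. Finally, (A2) is odd in $\mu$. ∎

If no block is frozen, or if $b<0$, then $\mathbb E\tilde F^2\ge(\mathbb E\tilde F)^2\ge b^{2K-2}$. Hence

$$
cH(q)\le\hat q\le C\alpha v^{-1/2}.\tag{A3}
$$

Under the assumptions of Theorem 2, $k$ is small because (4) is nonempty. Thus $b<0$, $|b|^K\ge c$ and $a\asymp\alpha k^2$, and

$$
\hat q\asymp H(q),\qquad |\hat\mu|\le CH(|\mu|).\tag{A4}
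$$

Each factor of $\tilde f$ or $\tilde F$ is within $2k$ of $-1$ in $L^1$. Therefore $\mathbb E|\tilde f\tilde F-1|\le4\kappa$ and $J\ge1-C\kappa$. For small $\kappa$ this gives

$$
\hat\mu\ge cH(\mu)\qquad(\mu\ge0).\tag{A5}
$$

These bounds hold whatever the states of the other blocks.

### A.2 The scalar update

Suppose $\hat\mu\ge0$, and write $u^+=1-\mu^+$, $v^+=1-q^+$ and $\rho=\hat\mu^2/\hat q$. Then

$$
\begin{aligned}
&\text{(a)}\quad v^+\le\mathbb E\operatorname{sech}^2(\sqrt{\hat q}\,\xi)\le\hat q^{-1/2},\\
&\text{(b)}\quad u^+\le(1+2\hat q)^{1/2}v^+,\\
&\text{(c)}\quad u^+\le2e^{-\min(\hat\mu,\rho)/2},\\
&\text{(d)}\quad \mathbb E[\tanh(\hat\mu+\sqrt{\hat q}\,\xi)-\tanh\hat\mu]^2\le4\rho^{-1}\tanh^2\hat\mu,\\
&\text{(e)}\quad v^+\ge e^{-2}(1+2\hat q)^{-1/2}\quad\text{if }\hat\mu\le1 .
\end{aligned}
$$

To see this, let $Y$ be the sum of $\sqrt{\hat q}\,\xi$ and an independent variable of density $\frac12\operatorname{sech}^2$. Its density $p_Y$ is even and log-concave, and $u^+=2P(Y>\hat\mu)$, $v^+=2p_Y(\hat\mu)$. This gives (a).

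The hazard rate of $Y$ is nondecreasing, and at zero it equals $2p_Y(0)\ge\mathbb Ee^{-\hat q\xi^2}=(1+2\hat q)^{-1/2}$. This gives (b). It also gives (e), since $\ln\operatorname{sech}^2$ is 2-Lipschitz.

For (c), use $1-\tanh h\le2e^{-xh}$ with $x=\min(1,\hat\mu/\hat q)$. For (d), every chord of $\tanh$ through $\hat\mu$ has slope at most $2\tanh\hat\mu/\hat\mu$.

By (e) and the upper bound in (A3), there is $v_0\in(0,1/4)$, independent of $\varepsilon$, such that

$$
v\ge v_0,\ |\hat\mu|\le1\quad\Longrightarrow\quad v^+\ge2v_0 .\tag{A6}
$$

We take $\varepsilon_0=v_0/4$.

The function $\mathbb E\tanh^2(\sqrt x\,\xi)$ is at least $c\min(x,1)$ and tends to one. So for $a\ge C$, (a) and (A3) give

$$
q\le1/2\quad\Longrightarrow\quad q^+\ge\min(2q,3/4).\tag{A7}
$$

**Proof of Proposition 1.** When $\mu=q$ in all blocks, $Z$ is the conditional law of $y$ given $\Omega$. Thus $\mathbb E[g|\Omega]=0$, $\mathbb E\partial g=-\mathbb Eg^2$ and $\mathbb E[z|y,\Omega]=\Omega+vg$. It follows that $\hat\mu=\hat q$, and hence $\mu^+=q^+$. By (A7), $q$ eventually exceeds $1/2$. From then on, (c) and (A3) give $v^+\le2\exp(-cav^{-1/2})\le v/2$. ∎

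### A.3 Narrow hidden units

The next three lemmas use the assumptions of Theorem 2.

**Lemma A2.** *Given $c_1\in(0,1/4)$, put $v_*=c_1/a$. The constants in (4) can be chosen so that $v\le1/2$ implies*

$$
v^+\le\hat q^{-1/2}\le\tfrac12\max(v,v_*).
$$

*Proof.* By (A4), $\hat q^{-1/2}\le Ca^{-1/2}(v^{3/4}+kv^{1/4})$. The right side is increasing in $v$. It is at most $v/2$ for $v\ge v_*$, provided that $a\ge C/c_1$ and $ak^4\le c\,c_1^3$. ∎

**Lemma A3.** *Let $\kappa$ be small and $a\ge C$. Suppose that $(\mu,q)$ lies in*

$$
\mathcal D=\{\mu>0,\ \ q\le2\mu^2,\ \ 1-\mu\le3v^{9/10}\}.
$$

*Then $q^+\le\frac32(\mu^+)^2$ and $u^+\le2(v^+)^{9/10}$. Moreover, $\mu^+\ge\min(2\mu,3/4)$ if $\mu\le1/2$, and $u^+\le(1-\mu)/2$ if $\mu\ge1/2$.*

*Proof.* Put $u=1-\mu$. Since $q\ge\mu^2$, we have $v\le2u$, and so $(v+k^2)/(u+k^2)\ge v/(2u)$. By (A4) and (A5),

$$
\rho\ge ca\,\frac{\mu^2}{q}\,\frac{v^{3/2}}{u^2}\ge ca\,v^{-3/10},\qquad \hat q\le Cav^{-3/2}\le C\rho^5 .
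$$

In particular $\rho$ is large. Thus (d) gives $q^+\le\frac32(\mu^+)^2$ and $\mu^+\ge0.9\tanh\hat\mu$.

If $\hat q\le1$, (b) gives $u^+\le2v^+$. If $\hat q>1$, then $\hat\mu\ge\sqrt\rho$, and (c) gives $(u^+)^{1/9}(1+2\hat q)^{1/2}\le1$. Now (b) yields $u^+\le(v^+)^{9/10}$.

For $\mu\le1/2$, the growth of $\mu$ follows from $\hat\mu\ge ca\mu$. For $\mu\ge1/2$, both $\hat\mu$ and $\rho$ exceed $cau^{-3/10}$, so (c) gives $u^+\le u/2$. ∎

**Lemma A4.** *Let $\bar q=\max_lq_l$ be small and $a\ge C$. With implicit constants $C'$,*

$$
\hat\mu=a\mu(1+O(\sqrt{\bar q})),\qquad \mu^+=a\mu(1+O(\sqrt{\bar q})),
$$

$$
\sqrt{aq}\,(1-C'\sqrt{\bar q})\le\sqrt{q^+}\le(\sqrt{aq}+1.1a|\mu|)(1+C'\sqrt{\bar q}).
$$

*Proof.* The function $\Psi=\partial F\cdot J(F)$ is odd and smooth, and (A2) reads

$$
\hat\mu=-4\alpha\theta^2\phi(k)\,\mathbb E\Psi\big(\mu k+\sqrt{q-\mu^2}\,\xi\big).
$$

The expectation vanishes if the shift $\mu k$ is removed. The mean value theorem, $\partial^2F(0,1)=-4k\phi(k)$ and (1) give the formula for $\hat\mu$.

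Next, $g_l=\Omega_l[\gamma(y)+O(|\Omega|+\bar q)]$, where $\gamma(y)=\partial_lg_l(y,0,1)$ satisfies $\alpha\mathbb E\gamma^2=a$ and $|\gamma|\le Ck$. Hence

$$
\hat q=a(q-\mu^2)+a_1\mu^2+O(q\sqrt{\bar q}),\qquad 0\le a_1=\alpha\mathbb E[\gamma^2z_l^2]\le Ca .
$$

Finally, $\mu^+=\hat\mu(1+O(\bar q))$ and $q^+=(\hat q+\hat\mu^2)(1+O(\bar q))$. ∎

## Appendix B. Control of the iteration over long times

We use the Gaussian conditioning of [7, 8], in the orthonormal form of [12]. To obtain a contraction, we average over the newest Gaussian vector before taking Lipschitz constants. We assume $\alpha\ge1$, which holds in both theorems. In this appendix $m^0$ may be any vector with $\|m_l^0\|<1$ that is independent, given $s$, of the matrices and the channel noise.

### B.1 Decomposition of the fields

Fix a block. Gram–Schmidt orthonormalization turns $s,m^0,m^1,\dots$ into $o^{-1}=s,o^0,o^1,\dots$, and turns $g^0,g^1,\dots$ into $\hat o^0,\hat o^1,\dots$. In case of linear dependence, or after freezing, we continue with arbitrary orthonormal vectors. Write

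$$
m^t=\sum_{j=-1}^t\beta_j^to^j,\qquad g^t=\sum_{i=0}^t\hat\beta_i^t\hat o^i .
$$

First reveal $\xi^{-1}=As=z$ in all blocks, together with $y$. Then reveal $Ao^0,A^{\mathsf T}\hat o^0,Ao^1,\dots$ in turn. At each stage, the matrix restricted to the unqueried directions is an independent Gaussian matrix. After enlarging the probability space, there are therefore standard Gaussian vectors $\xi^t\in\mathbb R^M$ and $\hat\xi^t\in\mathbb R^n$ such that

$$
Ao^t-\xi^t\in\operatorname{span}(\hat o^i:i<t),\qquad A^{\mathsf T}\hat o^t-\hat\xi^t\in\operatorname{span}(o^j:j\le t).
$$

Each is independent of its past and of the simultaneous vectors of the other blocks.

Put $G_{ij}=\langle\hat o^i,\xi^j\rangle$ for $i<j$, and $G_{ij}=\langle\hat\xi^i,o^j\rangle$ for $i\ge j$. These entries are independent $\mathcal N(0,1/n)$. The identity $\langle\hat o^i,Ao^j\rangle=\langle A^{\mathsf T}\hat o^i,o^j\rangle$ determines the remaining components, and (2) becomes

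$$
\begin{aligned}
\omega^t&=\sum_{j\le t}\beta_j^t\xi^j+e^t-\sum_{i<t}(G\beta^t)_i\hat o^i,\\
h^{t+1}&=\hat\mu s+\sum_{i\le t}\hat\beta_i^t\hat\xi^i+\hat e^t-\sum_{j\le t}(G^{\mathsf T}\hat\beta^t)_jo^j .
\end{aligned}\tag{B1}
$$

Here $\hat\mu$ is computed from the actual state at time $t$, and

$$
\begin{aligned}
e^t&=\sum_{i<t}\big[\langle\hat\xi^i,m^t\rangle-v^t\hat\beta_i^{t-1}\big]\hat o^i,\\
\hat e^t&=\sum_{j\le t}\big[\langle\xi^j,g^t\rangle-d^t\beta_j^t-\hat\mu\mathbf 1_{j=-1}\big]o^j .
\end{aligned}
$$

Split the coefficients into new and old parts:

$$
\sigma=\beta_t^t,\quad B^t=|(\beta_j^t)_{j<t}|,\qquad \hat\sigma=\hat\beta_t^t,\quad \hat B^t=|(\hat\beta_i^t)_{i<t}| .
$$

Then $\sigma^2=q^t-(B^t)^2$ and $|\mu^t|\le B^t$.

Apart from the terms with $G$, the fields (B1) are $P+\sigma\xi^t$ and $\hat P+\hat\sigma\hat\xi^t$, where $P$ and $\hat P$ are known before the respective new Gaussian. For a frozen block we set $\sigma=0$ and count all its Gaussians in $P$. Define the averaged functions

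$$
\bar g_l(P)=\mathbb E\,g_l\big(y,(P_{l'}+\sigma_{l'}\xi_{l'})_{l'},v\big),\qquad \bar m(\hat P)=\mathbb E\tanh(\hat P+\hat\sigma\xi),
$$

where only the new Gaussians are integrated. They vanish at $P_l=0$ and at $\hat P=0$ respectively. With $\ell=\min(1,1/\hat\sigma)$, we have $|\bar m'|\le\ell$ and $|\bar m''|\le\ell^2$.

Let $\lambda/\sqrt\alpha$ be the maximum, over active $l$, of

$$
\sum_{l'\text{ active}}\big(\sup|\partial_{l'}\bar g_l|+\sup|\partial_{l'}\partial_l\bar g_l|\big).
$$

Always $\lambda\le C'$, since all variances in $Z$ are at least $\varepsilon$. Moreover,

$$
\lambda\le\lambda_*:=C\sqrt\alpha\,(k+Kk^2)\tag{B2}
$$

if all active blocks have $v\ge1/2$, or if all have $\sigma^2\ge1/2$.

To prove (B2), regard $\ln Z$ as a function of $\pi_l=(1+F(\omega_l,v_l))/2$. Its partial derivatives up to order three are bounded by $C$. In the first case, the first three derivatives of $\pi_l$ are at most $Ck$, and the chain rule applies.

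In the second case, put all derivatives on the Gaussian kernels. We may then subtract from $\ln Z$ its value at $\pi_l=0$, which leaves at most $C\pi_l$. For mixed derivatives we take a double difference, which leaves at most $C\pi_l\pi_{l'}$. Since $\int\pi_l\,d\omega_l=2k$ for every $v_l$, (B2) follows.

### B.2 Fluctuations

Write $\bar q_t=\max_lq_l^t$. Let $\delta_t$ be the maximum, over the blocks, of the following quantities, with $0/0=0$.

1. The operator norm of $G$ restricted to indices at most $t$.

2. The largest deviation from its mean of a sum
$$
n^{-1}\sum_\nu(x\cdot X^\nu)(x'\cdot X^\nu)\,\psi(y^\nu,x_1\cdot X^\nu,\dots,x_K\cdot X^\nu).
$$
Here $X^\nu$ consists of $1$ and the $\nu$th coordinates of all $\xi_l^j$ with $j\le t$. The supremum is over $|x|,|x'|\le1$, $|x_l|\le C'$, and the parameters $v,\sigma$. The function $\psi$ is one of $1$, $(g_l/\omega_l)^2$, $\bar g_l/P_l$, $\partial_l\bar g_l$. We include the analogous sums over the coordinates of $1,s,\hat\xi^0,\dots,\hat\xi^t$, with $\hat\sigma\le C'$ and $\psi$ one of $1$, $\tanh(h)/h$, its square, $\bar m/\hat P$, $\bar m'$.

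3. For active blocks, the fluctuations due to the new Gaussian. With $g$ and $\partial g$ evaluated at $P+\sigma\xi^t$, and $\Pi$ the projection on $\operatorname{span}(\hat o^i,\xi^j:i,j<t)$, these are
$$
\frac{\|\Pi(g-\bar g)\|}{\sqrt{\bar q_t}},\qquad |\langle\partial g-\partial\bar g,1\rangle|,\qquad \frac{|\langle\xi^t,g\rangle-\sigma\langle\partial\bar g,1\rangle|}{\sqrt{\bar q_t}+\|P_l\|}.
$$
We include their analogues for $\tanh(\hat P+\hat\sigma\hat\xi^t)$, with $\hat\sigma$ in place of $\sqrt{\bar q_t}$ and the projection on $\operatorname{span}(o^j,\hat\xi^i:j\le t,\ i<t)$.

These quantities satisfy

$$
\mathbb E\delta_t\le C'(t+1)^2/\sqrt n,\qquad \max_{t\le T}\delta_t\to0\ \text{ in probability}.\tag{B3}
$$

For item 1, this is the usual bound on the norm of a Gaussian matrix.

In item 2, every $\psi$ is bounded and Lipschitz. The summands are independent and subexponential. They are Lipschitz in $O(t+1)$ bounded parameters, with constant $C'(1+|X^\nu|)^3$. For such a class, the expected supremum is at most a constant times $\sqrt{(t+1)/n}$ times the $L^2$ norm of that Lipschitz constant [17, Example 19.7 and Corollary 19.35]. For the second claim, apply Bernstein's inequality on a net of mesh $n^{-3}$. This net has $e^{O(T\ln n)}=e^{o(n)}$ points.

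In item 3, the coordinates are conditionally independent, and the last numerator is centered by Gaussian integration by parts. The coordinates of $g-\bar g$ are subgaussian at scale $C'\sqrt{\bar q_t}$. Conditional variances give the first claim. Subgaussian and Bernstein bounds, with a $1/2$-net of the subspace, give the second.

Below, $o(1)$ is uniform in $t\le T$ on an event of probability tending to one.

### B.3 One iteration

Let $E_t^{\rm a}$ and $E_t^{\rm f}$ be the maxima of $\|e_l\|$ over active and frozen blocks. Put $E_t=\max(E_t^{\rm a},E_t^{\rm f})$ and $\epsilon_t=\delta_t(\sqrt{\bar q_t}+E_t)$. Note that $E_0=0$.

**Lemma B1.** *If $\delta_t\le1$, every active block satisfies*

$$
\begin{aligned}
\hat B^t&\le\lambda(2B^t+E_t^{\rm a})+C'\epsilon_t,\\
\|\hat e^t\|&\le3\lambda E_t^{\rm a}+C'(E_t^{\rm f}+\epsilon_t),\\
B^{t+1}&\le\ell(|\hat\mu|+2\hat B^t+\|\hat e^t\|)+C'\epsilon_t,\\
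\|e^{t+1}\|&\le(2\ell+\ell^2\hat B^t)\|\hat e^t\|+C'\epsilon_t,
\end{aligned}\tag{B4}
$$

*and*

$$
\big|\|g^t\|-\sqrt{\hat q}\big|+|\mu^{t+1}-\mu^+|+\big|\sqrt{q^{t+1}}-\sqrt{q^+}\big|\le C'(E_t+\epsilon_t).\tag{B5}
$$

*Proof.* By item 2, the maps $x\mapsto\sum x_j\xi^j$ and $x\mapsto\sum x_i\hat\xi^i$ have norms at most $2\sqrt\alpha$ and $2$. We have $|g_l|\le C'|\omega_l|$, and $|\hat\mu|\le C'|\mu|$ by Lemma A1. So all fields in this step have norm at most $C'(\sqrt{\bar q_t}+E_t)$. Dropping the terms with $G$ therefore costs $C'\epsilon_t$.

The number $\hat B^t$ is the norm of the projection of $g^t$ on the old vectors $\hat o^i$. By item 3 it is at most $\|\bar g\|+C'\epsilon_t$. The first inequality follows from $|\bar g_l|\le\lambda|P_l|/\sqrt\alpha$.

Next consider $\hat e^t$. By item 3, its coefficient with $j=t$ is $O(\epsilon_t)$. Up to a vector of norm $O(\epsilon_t)$, its other coefficients are

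$$
\langle\xi^j,\bar g(P)\rangle-\beta_j\langle\partial\bar g(P),1\rangle-\hat\mu\mathbf 1_{j=-1}.
$$

Remove $e$ from $P$ in every block. This changes the vector by at most $2\lambda E_t^{\rm a}+\lambda E_t^{\rm a}+C'E_t^{\rm f}$. The remaining arguments are linear combinations of the Gaussians. Item 2, applied to all unit test vectors, now replaces the sums by expectations at a cost $C'\epsilon_t$. The resulting coefficients vanish. For $j\ge0$ this is integration by parts, since $\xi^j$ is independent of $y$. For $j=-1$ it is the definition of $\hat\mu$. This proves the second inequality.

The other two are obtained in the same way from $\bar m$. We have $B^{t+1}\le\|\bar m(\hat P)\|+C'\epsilon_t\le\ell\|\hat P\|+C'\epsilon_t$. For $e^{t+1}$, use $v^{t+1}=\langle\tanh'h^{t+1},1\rangle$. Removing $\hat e^t$ from $\hat P$ costs $2\ell\|\hat e^t\|$ in the first term of the old coefficients and $\hat B^t\ell^2\|\hat e^t\|$ in the second. The expectations again cancel.

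For (B5), replace the fields by their Gaussian parts, together with the mean $\hat\mu s$, at a cost $C'(E_t+\epsilon_t)$. Item 2 then gives squared norms with relative error $C'\delta_t$, because $\hat q\ge q/C'$ and $q^+\ge(\hat\mu^2+\hat q)/C'$. Apply this first to $g^t$. Then rescale $\hat\beta^t$ to length $\sqrt{\hat q}$ and apply item 2 to $m^{t+1}$. ∎

We will use one consequence repeatedly. If $E=o(1)$ at some time, then for any bounded number of further steps

$$
E=o(1),\qquad B_l^{t+1}\le C'B_l^t+o(1),\qquad\text{the state follows (3) up to }o(1).\tag{B6}
$$

### B.4 The trap

**Lemma B2.** *Let $v_*\le1/4$ and $\Gamma,b_0>0$ satisfy $v_*(\Gamma+\lambda_*)\le1/20$. Suppose that, whenever all active blocks have $v\le v_*$ and $|\mu|\le b_0$, they satisfy*

$$
|\hat\mu|\le\Gamma|\mu|,\qquad \sqrt{\hat q}\ge2/v_* .
$$

*Put $b_1=\min\{b_0,1/2,1/\Gamma,1/(4\lambda_*)\}$. If at a time $O(\ln N)$ we have $E=o(1)$, and all active blocks have $v_0\le v\le v_*$ and $B\le b_1$, then these blocks are lost, outside an event of probability $o(1)$.*

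*Proof.* We show by induction that these conditions persist. They imply $\sigma^2\ge1/2$, so (B2) applies. They also imply $|\hat\mu|\le1$ and $\hat B\le1$. By (B5), $\hat\sigma^2=\|g\|^2-\hat B^2\ge v_*^{-2}$, so $\ell\le v_*$. Now (B4) gives

$$
E_{t+1}^{\rm a}\le\tfrac12E_t^{\rm a}+C'(E^{\rm f}+\delta_t),\qquad B^{t+1}\le\tfrac15B^t+\tfrac14E_t^{\rm a}+C'(E^{\rm f}+\delta_t).
$$

By (a) and (A6), $2v_0\le v^+\le v_*/2$. Hence (B5) keeps $v$ in $[v_0,v_*]$, and no further block freezes. Thus $E^{\rm f}$ is constant, $E=o(1)$ uniformly up to time $T$, and the induction continues.

The same recursion gives $B^t=o(1)$ for $t\ge\frac12\ln^2N$. For these times, (B1) and (B4) give $\|h^{t+1}-\hat\sigma\hat\xi^t\|=o(1)$, with $\hat\sigma\ge1$. By Hoeffding's inequality, uniformly in $t\le T$, we have $\langle s,\operatorname{sgn}\hat\xi^t\rangle=o(1)$, and at most a fraction $x+o(1)$ of the coordinates of $\hat\xi^t$ lie in $[-x,x]$ for each fixed $x>0$. Therefore $\langle s,\operatorname{sgn}m^{t+1}\rangle=o(1)$. ∎

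## Appendix C. Proofs of the theorems

### C.1 Nearly balanced hidden units

**Proof of Theorem 1.** The second Hermite coefficient of $f_k$ gives $\mathbb EF(\Omega,1-q)^2\ge cq^2$. So while no block is frozen and all $q_l\ge q_0/2$, Lemma A1 gives $\hat q\ge c\alpha v^{-1/2}$. With $v_*=C\alpha^{-2/3}$, which is at most $1/4$ for $R\le c$, we obtain

$$
v^+\le\hat q^{-1/2}\le\tfrac12\max(v,v_*).
$$

Initially $q_l=q_0+o(1)$, $B_l=o(1)$ and $E=0$. By (B6) and (A6), after a bounded number of steps all blocks have $v_0\le v\le v_*$ and $B=o(1)$.

We have

$$
|J|\le C\prod_{l'\ne l}\mathbb E\big|\mathbb E[f_k(z_{l'})|\Omega_{l'}]\big|.
$$

Each factor tends to $|b|$ as $\mu_{l'}\to0$, uniformly for $q_{l'}\ge1/2$. So, with all blocks active and $b_0$ small, we may take $\Gamma=C\alpha|b|^{K-1}$. Also $\lambda_*\le C\sqrt\alpha$. Therefore

$$
v_*(\Gamma+\lambda_*)\le C\big(\alpha^{1/3}|b|^{K-1}+\alpha^{-1/6}\big)\le1/20
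$$

in the stated range of rates, and Lemma B2 applies. ∎

### C.2 Narrow hidden units: the nonlinear stage

From now on we use the assumptions of Theorem 2. By (A4) and (B2), we may take $b_0=1/2$, $\Gamma=Ca$ and $\lambda_*\le C\sqrt a$. With $c_1$ small, Lemma A2 verifies the hypothesis of Lemma B2.

**Lemma C1.** *For every $x>0$ there is $b_2>0$ with the following property. Suppose that at a time $O(\ln N)$ all blocks are active, $E=o(1)$, and*

- *each block in $S$ has $(|\mu|,q)\in\mathcal D$ and $|\mu|\ge x$;*
- *each other block has $x\le q\le1-v_0$ and $B\le b_2$.*

*If $S\ne\emptyset$, assume that $\kappa$ is small. Then, outside an event of probability $o(1)$, the blocks in $S$ are decoded with the signs of their $\mu$ within a bounded number of further steps, and the others are lost.*

*Proof.* We use (B6). The conclusions of Lemma A3 have fixed margins while $|\mu|\ge x$ and $v>\varepsilon$. So a block in $S$ stays in $\mathcal D$, up to its sign, until it freezes. This takes a number of steps bounded in terms of $x$ and $\varepsilon$. At that time $1-|\mu|\le3\varepsilon^{9/10}\le\sqrt\varepsilon$, and the fraction of wrong signs is at most $1-|\mu|$.

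For the other blocks, (A7) and Lemma A2 give $v\le v_*$ after a number of steps bounded in terms of $x$ and $v_*$. Choose $b_2$ so small that (B6) keeps $B\le b_1$ during all these steps. Then $|\hat\mu|\le1$, and (A6) keeps $v\ge v_0$. Lemma B2 now applies. ∎

### C.3 Narrow hidden units: the linear stage

Put

$$
\nu_t=a^t\sqrt{q_0/n},\qquad W_l^t=\mu_l^t/\nu_t,\qquad \chi_t=(3/4)^t+n^{-1/4}.
$$

The vector $W^0$ is standard normal in $\mathbb R^K$. Let $\mathcal G_L$ be the event that $\delta_t\le L(t+1)^4/\sqrt n$ for all $t\le T$, and that $|W_l^0|\le L$ and $|q_l^0/q_0-1|\le n^{-1/4}$ for all $l$. By (B3), its probability is at least $1-C'/L-o(1)$.

For a constant $w\ge1$, define

$$
r_t=2a^{t/2}\sqrt{q_0}+2w\nu_t .
$$

Let $\eta>0$ be small in terms of the code, the channel and $\varepsilon$ only. Let $t_1$ be the last time with $r_t\le\eta$, or $0$ if there is none. Then $t_1=O(\ln N)$, $r_{t_1}\ge\eta/a$ and $\sum_{t<t_1}r_t\le2\eta$. Also $\chi_t\nu_t=o(1)$ uniformly for $t\le t_1$.

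We work on $\mathcal G_L$. Let $t\le t_1$, and suppose inductively that $\sqrt{\bar q_j}\le r_j$ for $j<t$. Below, $C_L$ denotes constants depending on $L$ but not on $w$. For large $N$,

$$
\delta_j\sqrt{\bar q_j}\le2L(j+1)^4\big(a^{-j/2}+wn^{-1/2}\big)\nu_j\le C_L\chi_j\nu_j .
$$

In this stage (B2) applies and $\hat B\le1$, and $9\lambda_*\le a/4$ because $a$ is large. So (B4) gives

$$
E_{j+1}\le\tfrac a2E_j+C_L\chi_j\nu_j,\qquad B_l^{j+1}\le\tfrac a2B_l^j+2a|\mu_l^j|+C'E_j+C_L\chi_j\nu_j .
$$

Hence $E_j\le C_L\chi_j\nu_j$ for $j\le t$. The errors in (B5) obey the same bound.

By Lemma A4, $|W_l^{j+1}-W_l^j|\le C'r_j|W_l^j|+C_L\chi_j$. For any fixed $t_0\le t$, summation gives

$$
|W_l^t-W_l^{t_0}|\le0.01|W_l^{t_0}|+C_L(3/4)^{t_0}+o(1).\tag{C1}
$$

In particular $|W_l^t|\le C_L$. Put $U_l=1.01|W_l^{t_0}|+C_L(3/4)^{t_0}$, or $U_l=0$ if $t<t_0$. Summing the recursion for $B$, and those for $\sqrt q$ in Lemma A4, gives

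$$
\begin{aligned}
\sqrt{q_l^t}&\ge\tfrac12a^{t/2}\sqrt{q_0}-C_L\chi_t\nu_t,\\
\sqrt{q_l^t}&\le1.1a^{t/2}\sqrt{q_0}+\big(1.3U_l+C_{L,t_0}\chi_t+o(1)\big)\nu_t,\\
B_l^t&\le\big(4U_l+C_{L,t_0}\chi_t+o(1)\big)\nu_t .
\end{aligned}\tag{C2}
$$

For bounded $t$ we have $\nu_t=o(\sqrt{q_0})$, so $\sqrt{\bar q_t}\le r_t$ follows. For larger $t$ it follows if all $U_l\le w$. Under this condition the induction closes, and (C1) and (C2) hold up to $t_1$, with $E_{t_1}=o(1)$.

**Lemma C2.** *If $q_0=O(1/N)$, then for each fixed $t_0$,*

$$
W^{t_0}=W^0+V+o(1)\quad\text{in probability},
$$

*where $V$ depends only on $(A,s,y)$ and on the components of the $m_l^0$ orthogonal to $s_l$. Thus $V$ is independent of $W^0$. It is asymptotically tight, uniformly in $t_0$.*

*Proof.* Linearizing (2) at zero gives $m_l^t=\mathcal L_l^tm_l^0$. The matrices $\mathcal L_l^t$ depend only on $(A,s,y)$, and for fixed $t$ they have bounded norm with high probability. The same holds for the linearized $\omega$ and $g$.

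Suppose that all coordinates of the linearized iterates are at most $u$. Since $g$ and $\tanh$ are odd, these iterates satisfy (2) up to $O(u^3)$. A step of (2) is Lipschitz near zero in $\|\cdot\|$, so they differ from the true iterates by $O(u^3)$.

For the Gaussian start, $u=O(\sqrt{q_0\ln N})$ with high probability, and so $u^3=o(\nu_0)$. Decomposing $m_l^0$ along $s_l$ gives

$$
W_l^{t_0}=a^{-t_0}\langle s_l,\mathcal L_l^{t_0}s_l\rangle\,W_l^0+V_l+o(1).
$$

To identify the coefficient, use the auxiliary start $m^0=s/n^2$. Here $u=O(n^{-3/2})$, so $u^3=o(n^{-2})$. Lemmas B1 and A4 give $\mu_l^{t_0}=a^{t_0}n^{-2}(1+o(1))$. The coefficient therefore tends to one.

Tightness follows from $|W_l^{t_0}|\le C_L$ on $\mathcal G_L$. ∎

### C.4 The three regimes

We will use the identity $a^tq_0=\nu_t\sqrt{nq_0}$.

**Proof of Theorem 2(i).** Take $t_0=0$ and $w=C_L$, large enough that all $U_l\le w$ on $\mathcal G_L$. Since $nq_0\to\infty$, we have $\nu_{t_1}\to0$. At time $t_1$, (C2) gives $B_l=o(1)$. It also bounds $q_l$ away from zero, because $r_{t_1}\ge\eta/a$. Moreover $q_l\le1/2+o(1)$. Apply Lemma C1 with $S=\emptyset$, and let $L\to\infty$. ∎

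**Proof of Theorem 2(iii).** Fix $\iota>0$. Choose $L$ so that $\mathcal G_L$ fails with probability at most $\iota+o(1)$, and again take $w=C_L$ large enough. By Lemma C2, for every fixed $t_0$, all $|W_l^{t_0}|\ge\iota/K$ with probability at least $1-\iota-o(1)$.

Choose $t_0$ with $C_L(3/4)^{t_0}\le0.005\,\iota/K$. By (C1),

$$
U_l\le1.02|W_l^{t_0}|,\qquad |W_l^{t_1}|\ge0.98|W_l^{t_0}|.\tag{C3}
$$

Now $t_1\to\infty$ and $a^{t_1}q_0\to0$, so $\nu_{t_1}$ is bounded below. At time $t_1$, (C2) gives $\sqrt{q_l}\le1.36|\mu_l|+o(1)$, with $|\mu_l|$ bounded below and $q_l\le\eta^2$. Thus every block lies in $\mathcal D$ up to its sign. Apply Lemma C1 and let $\iota\to0$. ∎

**Proof of Theorem 2(ii).** Take $w=2w_0$ with $w_0$ large. Since $\nu_{t_1}\le\eta/(4w_0)$, we have

$$
a^{t_1/2}\sqrt{q_0}=O(w_0^{-1/2}),\qquad\text{and hence}\qquad w_0\nu_{t_1}\ge\eta/(5a).\tag{C4}
$$

Fix $w_0$ so that the first quantity is at most $0.01\,w_0\nu_{t_1}$.

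For small $\iota\le0.005$, consider the following event. For $l\in S$, $W_l^{t_0}$ has the prescribed sign and modulus in $[w_0,w_0+1]$. For $l\notin S$, $|W_l^{t_0}|\le\iota$. By Lemma C2, $V$ lies in a fixed bounded set with probability at least $1/2$, and $W^0$ is an independent standard normal vector. So the event has probability at least $p-o(1)$, where $p>0$ does not depend on $t_0$.

Choose $L$ so that $\mathcal G_L$ fails with probability at most $p/2+o(1)$. Then choose $t_0$ with $C_L(3/4)^{t_0}\le\iota$. On the intersection of the two events, all $U_l\le w$.

For $l\in S$, (C3) holds and the sign of $W_l$ is preserved. By (C2) and (C4), the block lies in $\mathcal D$ at time $t_1$ up to its sign, with $|\mu_l|\ge\eta/(6a)$.

For $l\notin S$, (C2) gives $B_l\le13\iota$, and a positive lower bound on $q_l$ that does not depend on $\iota$. We may therefore take $\iota$ small enough for Lemma C1. The required outcome has probability at least $p/2-o(1)$. ∎

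**Proof of Corollary 1.** The two vectors $W^0$ are jointly standard normal and independent of the two vectors $V$. The preceding proof therefore allows both outcomes to be prescribed at once. Let the first run decode all blocks with sign $+$. Let the second decode exactly $|j|$ blocks, with the sign of $j$. The overlap is then within $4\sqrt\varepsilon+\vartheta$ of $j/K$. ∎

## References

1. C. E. Shannon, Bell Syst. Tech. J. **27** (1948) 379.
2. N. Sourlas, Nature **339** (1989) 693.
3. T. Hosaka, Y. Kabashima and H. Nishimori, Phys. Rev. E **66** (2002) 066126.
4. F. Cousseau, K. Mimura and M. Okada, *Error correcting code using tree-like multilayer perceptron*, arXiv:0811.3476.
5. K. Mimura, F. Cousseau and M. Okada, *Belief propagation for error correcting codes and lossy compression using multilayer perceptrons*, arXiv:1102.1497.
6. S. Rangan, *Generalized approximate message passing for estimation with random linear mixing*, Proc. IEEE ISIT (2011).
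7. E. Bolthausen, Commun. Math. Phys. **325** (2014) 333.
8. M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57** (2011) 764.
9. A. Javanmard and A. Montanari, Inf. Inference **2** (2013) 115.
10. L. Zdeborová and F. Krzakala, Adv. Phys. **65** (2016) 453.
11. J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, *Optimal errors and phase transitions in high-dimensional generalized linear models*, arXiv:1708.03395.
12. G. Li and Y. Wei, *A non-asymptotic framework for approximate message passing in spiked models*, arXiv:2208.03313.
13. G. Li, W. Fan and Y. Wei, *Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization*, arXiv:2302.03682.
14. Y. Chen, Y. Shen and X. Xu, *Approximate message passing with random initialization for phase retrieval*, arXiv:2608.01654.
15. S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani and L. Zdeborová, *Marvels and pitfalls of the Langevin algorithm in noisy high-dimensional inference*, arXiv:1812.09066.
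16. F. Caltagirone, L. Zdeborová and F. Krzakala, *On convergence of approximate message passing*, Proc. IEEE ISIT (2014).
17. A. W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, 1998).
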